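# Estimating racial/ethnic differences in incidence under non-random missingness with unrestricted stratum effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a surveillance system records the race/ethnicity of a case can depend on race/ethnicity itself and on where and when the case occurred. We study the census-based Poisson selection model of Trangucci, Chen and Zelner with its regression terms replaced by two free parameters per stratum, one for incidence and one for reporting. Group effects remain multiplicative in incidence and in the odds of being recorded. We construct closed-form estimators of relative risks, group incidence and the departure from missingness at random, using triples of cases from the same stratum.

Suppose that $I$ strata of comparable expected size contain of order $T$ cases, that the parameters and census shares are bounded above and away from zero, and that the census table is well conditioned. Let $\sigma$ bound from below the variation in reporting that the case mix does not linearly explain. Let $\Delta$ bound the root mean square error of the model and the census. For $I$ above and $\sigma$ below fixed constants, the minimax mean squared error has order
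$$
\min\Big\{1,\ \frac{1}{T\sigma^2}+\frac{I}{T^2\sigma^4}+\frac{I^2}{T^3\sigma^4}+\frac{\Delta^2}{\sigma^2}\Big\},
$$
and our estimators attain it without knowing $\sigma$ or $\Delta$. For fixed $\sigma$ and $\Delta=0$, uniformly consistent estimation is therefore possible exactly when $I=o(T^{3/2})$. With any analytic link other than the logistic, it requires $I=o(T^{4/3})$. Under the exact model and moment, rank and convergence conditions, the relative risk estimator is asymptotically normal even if caseloads and reporting depend on the history of the epidemic and the census is replaced by two sampled residents per stratum.

## 1 Introduction

Comparisons of disease burden between racial/ethnic groups rely on case records in which the group is often missing. When some groups are recorded less often than others, the data are not missing at random (NMAR), and methods that assume missingness at random (MAR) can distort relative risks. Trangucci, Chen and Zelner (2022), hereafter TCZ, showed that census counts can correct this distortion. Their model combines a Poisson regression for incidence with a logistic regression for recording. It infers that a group is under-recorded when unlabeled cases accumulate in the strata where that group is numerous.

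That pattern has a second explanation. TCZ themselves argue that reporting deteriorates where caseloads are high and resources are scarce, and that such places often have large non-White populations. Unlabeled cases would then follow the census even if recording did not depend on race/ethnicity within any place. Their model separates the two explanations by requiring reporting within each large area to follow a known regression. They identify finer spatial resolution, dependent counts and inaccurate census data as problems for future work.

We ask whether disparities can be estimated when every stratum, such as a neighborhood in a given week, has its own unknown incidence level and its own unknown reporting quality. These may be related to each other and to the population of the stratum. Small strata make constant reporting within a stratum more credible, but leave too few cases to estimate either quantity. This is an incidental parameter problem (Neyman and Scott, 1948).

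We solve it under a boundedness condition and the requirement that reporting varies in some way that the case mix does not linearly explain. The source of that variation need not be observed. Two cases from a stratum give an estimating equation free of both stratum effects, and a third case serves as an instrument. The resulting estimator solves one small linear system.

Our main result, Theorem 2.2, gives matching upper and lower bounds on the risk in terms of the number of cases, the number of strata, the variation in reporting and the error in the model. Theorem 2.3 shows that two cases per stratum are not enough, and that no other analytic link tolerates stratification as fine as the logistic does.

### 1.1 Alternative approaches

Identification under NMAR usually rests on an observed auxiliary variable. A shadow variable predicts the missing value and is excluded from the missingness mechanism (D'Haultfœuille, 2010; Miao and Tchetgen Tchetgen, 2016; see Bücker, 2026, for weak shadow variables). An instrument does the reverse. The closest result of the second kind is that of Sun et al. (2018), who show that an observed instrument identifies an additive logistic mechanism. Our argument uses the same additivity, but the variation in reporting is latent, and the stratum affects both the case mix and reporting.

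Other uses of population data need information that is unavailable here. The method of Sadinle and Reiter (2019) would need the distribution of race/ethnicity among cases. Ecological inference, as formalized by McCartan and Kuriwaki (2025), needs local rates to be mean independent of local composition given covariates.

For clustered data, Skinner and D'Arrigo (2011) allow cluster effects in response, with response ignorable within clusters. Sinha and Maiti (2008) treat nonignorably missing exposures in matched studies through parametric selection and exposure models. Kyriazidou (1997) allows fixed effects in both equations of a panel selection model, using regressors that vary within units, and obtains a rate slower than root-$n$. We know of no earlier root-$n$ estimator or minimax rate for the problem considered here.

Several of our tools are borrowed. Removing fixed effects with an exact moment condition is functional differencing (Bonhomme, 2012). Summing unbiased products over sparse strata follows Mantel and Haenszel (1959) and Breslow (1981). Using another member of a cluster as an instrument is the idea of Angrist, Imbens and Krueger (1999), and the first two terms of our rate resemble those for many weak instruments (Chao and Swanson, 2005). The lower bounds use moment matching, as in Wu and Yang (2016).

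Our result on links is an analogue of Chamberlain's (2010) theorem for two-period binary panels. Davezies, D'Haultfœuille and Mugnier (2020) show that longer panels admit further links.

### 1.2 Paper roadmap

Section 2 presents the model, the estimator and the theorems. Section 3 discusses their limitations. The longer proofs are in Appendices A to D.

## 2 Methods

Let $i=1,\dots,I$ index strata and $j=1,\dots,J$ index groups, with group $J\ge2$ as the reference. Let $E_{ij}$ be the census count, and let $\mathbf e_i$ be the vector of shares $e_{ij}=E_{ij}/\sum_lE_{il}$. Of the $Y_{ij}$ cases in stratum $i$ and group $j$, a number $X_{ij}$ have their group recorded. We observe the $X_{ij}$ and the number $X_{i0}$ of unlabeled cases, and hence the total $N_i=\sum_{k=0}^JX_{ik}$.

### 2.1 Modeling incidence when disease and missingness both vary freely by stratum

Independently across cells, let
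$$
Y_{ij}\sim\text{Poisson}(a_i\lambda_jE_{ij}),\qquad X_{ij}\mid Y_{ij}\sim\text{Binomial}(Y_{ij},p_{ij}),\qquad p_{ij}=\frac{\omega_j}{\omega_j+c_i},\tag{1}
$$
with all parameters positive and $\lambda_J=\omega_J=1$. Here $\lambda_j$ is the relative risk and $\omega_j$ is the odds ratio for being recorded. The data are MAR when every $\omega_j$ equals one. The incidence level $a_i$ and the reference group's odds of missingness $c_i$ are free. The covariate model of TCZ is the special case in which $\log a_i$ and $\log c_i$ are affine in observed covariates.

Write
$$
\nu_i=\mathbb EN_i,\qquad \pi_{ij}=\frac{\lambda_je_{ij}}{\boldsymbol\lambda^T\mathbf e_i},\qquad q_{ij}=\pi_{ij}p_{ij},\qquad q_{i0}=1-\sum_{j=1}^Jq_{ij}.
$$
We call $\boldsymbol\pi_i$ the case mix. The counts $X_{i0},\dots,X_{iJ}$ are independent Poisson variables with mean vector $\nu_i\mathbf q_i$. We use $\nu_i$ as a parameter in place of $a_i$.

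#### 2.1.1 Identifiability properties of the model

Fix a group $j<J$. For $\mathbf x=(x_0,\dots,x_J)$ with sum $x_+$, define
$$
\mathbf v_i(\mathbf x)=\begin{pmatrix}e_{ij}x_+\\ x_j\mathbf e_i\end{pmatrix},\qquad
\boldsymbol\theta=\begin{pmatrix}\omega_j\lambda_j\\(1-\omega_j)\boldsymbol\lambda\end{pmatrix},\qquad
Q_i(\mathbf x)=e_{iJ}x_jx_+-x_J\,\mathbf v_i(\mathbf x)^T\boldsymbol\theta .
$$
With the entries of $\boldsymbol\theta$ numbered $0,\dots,J$, the parameters of interest are linear in $\boldsymbol\theta$:
$$
\lambda_j=\theta_0+\theta_j,\qquad \omega_j=1-\theta_J.\tag{2}
$$

**Theorem 2.1.** *Under model (1), for every stratum,*
$$
Q_i(\mathbf q_i)=0,\qquad
\mathbf v_i(\mathbf q_i)=e_{ij}p_{ij}\,\mathbf L\begin{pmatrix}c_i\\ \boldsymbol\pi_i\end{pmatrix},\qquad
\mathbf L=\begin{pmatrix}1/\omega_j&\mathbf 1^T\\ \mathbf 0&\lambda_j\,\mathrm{diag}(\boldsymbol\lambda)^{-1}\end{pmatrix}.\tag{3}
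$$
*If the vectors $(c_i,\boldsymbol\pi_i)$ of the strata with $e_{ij}e_{iJ}>0$ span $\mathbb R^{J+1}$, then the distribution of the data determines $\lambda_j$ and $\omega_j$.*

*Proof.* Substitution gives
$$
Q_i(\mathbf q_i)=\frac{\lambda_je_{ij}e_{iJ}}{\boldsymbol\lambda^T\mathbf e_i}\big\{p_{ij}-\omega_jp_{iJ}-(1-\omega_j)p_{ij}p_{iJ}\big\}.
$$
The expression in braces, divided by $p_{ij}p_{iJ}$, is $(1+c_i)-(\omega_j+c_i)-(1-\omega_j)=0$. The formula for $\mathbf v_i$ follows from $p_{ij}(1+c_i/\omega_j)=1$ and $q_{ij}e_{il}=e_{ij}p_{ij}\lambda_j\pi_{il}/\lambda_l$.

Multiply $Q_i(\mathbf q_i)=0$ by $\mathbf v_i=\mathbf v_i(\mathbf q_i)$ and sum over strata:
$$
\Big(\sum_iq_{iJ}\mathbf v_i\mathbf v_i^T\Big)\boldsymbol\theta=\sum_ie_{iJ}q_{ij}\mathbf v_i.\tag{4}
$$
The coefficients of this system depend only on the census and the distribution of the data. Since $\mathbf L$ is invertible, the spanning condition makes its matrix positive definite. ∎

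#### 2.1.2 Model intuition

Some variation in $c_i$ is necessary. Suppose that two groups have equal risk and are recorded with probabilities $0.6$ and $0.9$ everywhere. Exactly the same data distribution arises under MAR with relative risk $2/3$ and recording probability $0.6e_{i1}+0.9e_{i2}$ in stratum $i$. The census alone cannot separate an effect of race/ethnicity from an effect of place.

Now let reporting differ between strata with the same population shares. Under MAR, their labeled cases have the same expected composition. Under NMAR, the under-recorded group is especially scarce among the labeled cases of poorly reporting strata. Equation (4) measures this association and extrapolates to complete reporting.

#### 2.1.3 Estimation

Sample proportions cannot be substituted in (4) when the counts are small. However, both sides are values of cubic forms, namely $x_J\mathbf v_i\mathbf v_i^T$ and $e_{iJ}x_jx_+\mathbf v_i$. Replacing powers by falling factorials gives
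$$
\hat{\mathbf A}_i=X_{iJ}\begin{pmatrix}e_{ij}^2(N_i-1)(N_i-2)&e_{ij}X_{ij}(N_i-2)\,\mathbf e_i^T\\ e_{ij}X_{ij}(N_i-2)\,\mathbf e_i&X_{ij}(X_{ij}-1)\,\mathbf e_i\mathbf e_i^T\end{pmatrix},
$$
$$
\hat{\mathbf b}_i=e_{iJ}X_{ij}(N_i-2)\begin{pmatrix}e_{ij}(N_i-1)\\(X_{ij}-1)\,\mathbf e_i\end{pmatrix}.
$$
Each entry is a multiple of a count of ordered triples of distinct cases, so it vanishes when $N_i\le2$. Our estimator is
$$
\hat{\boldsymbol\theta}=\Big(\sum_iw_i\hat{\mathbf A}_i\Big)^{-1}\sum_iw_i\hat{\mathbf b}_i,\tag{5}
$$
with $\hat{\boldsymbol\theta}=\mathbf 0$ if the matrix is singular. We take $w_i=1$ until Section 2.4.

Applying (2) for each $j<J$ gives $\hat\lambda_j$ and $\hat\omega_j$, and we set $\hat\lambda_J=1$. The number of cases in group $j$ is estimated by $\sum_iN_i\hat\pi_{ij}$, where $\hat\pi_{ij}=\hat\lambda_je_{ij}/\hat{\boldsymbol\lambda}^T\mathbf e_i$.

### 2.2 Modeling incidence when strata are sparse and the model is inexact

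We now allow departures from (1). Let the actual case mix and recording probabilities be
$$
\pi^*_{ij}\propto\lambda_je_{ij}\exp(\xi_{ij}),\qquad \operatorname{logit}p^*_{ij}=\operatorname{logit}p_{ij}+\zeta_{ij}.
$$
The counts are independent Poisson variables with means $\nu_i\mathbf q^*_i$, where $q^*_{ij}=\pi^*_{ij}p^*_{ij}$ and $q_{i0}^*$ is the remaining probability. The terms $\xi_{ij}$ represent census errors and local variation in relative risks. The terms $\zeta_{ij}$ represent failures of the additive logistic model. The unstarred symbols keep their earlier definitions.

Fix a constant $K$. We assume that the census satisfies:

- **(C.a)** $e_{ij}\ge1/K$ for all $i$ and $j$.
- **(C.b)** The smallest eigenvalue of $I^{-1}\sum_i\mathbf e_i\mathbf e_i^T$ is at least $1/K$.

Condition (C.b) quantifies the rank condition of TCZ. Let $\Theta(\nu,\sigma,\Delta)$ be the set of parameters satisfying:

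- **(P.a)** All of $\lambda_j$, $\omega_j$, $c_i$ and $\nu_i/\nu$ lie in $[1/K,K]$.
- **(P.b)** $s^2:=\min_{\boldsymbol\kappa\in\mathbb R^J}I^{-1}\sum_i(c_i-\boldsymbol\kappa^T\boldsymbol\pi_i)^2\ge\sigma^2$.
- **(P.c)** $I^{-1}\sum_{i,j}(\xi_{ij}^2+\zeta_{ij}^2)\le\Delta^2$.

Put $T=I\nu$, which is the expected number of cases up to a factor $K$. Besides $\lambda_j$ and $\omega_j$, we estimate $\tau_j=T^{-1}\sum_i\nu_i\pi^*_{ij}$. This is the modeled incidence of TCZ, rescaled to be of order one. In this section $\hat\lambda_j$ and $\hat\omega_j$ are clipped to $[1/K,K]$, and $\hat\tau_j=T^{-1}\sum_iN_i\hat\pi_{ij}$.

**Theorem 2.2.** *There are positive constants $C$, $I_0$ and $\sigma_0\le1$, depending only on $J$ and $K$, with the following property. Assume (C.a) and (C.b), and let $I\ge I_0$, $T\ge1$, $0<\sigma\le\sigma_0$ and $\Delta\ge0$. Define*
$$
R=\frac1{T\sigma^2}+\frac{I}{T^2\sigma^4}+\frac{I^2}{T^3\sigma^4}+\frac{\Delta^2}{\sigma^2}.
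$$
*Then, for each $j<J$ and each $\psi\in\{\lambda_j,\omega_j,\tau_j\}$,*
$$
C^{-1}\min(1,R)\ \le\ \inf_{\check\psi}\sup_{\Theta(\nu,\sigma,\Delta)}\mathbb E(\check\psi-\psi)^2\ \le\ \sup_{\Theta(\nu,\sigma,\Delta)}\mathbb E(\hat\psi-\psi)^2\ \le\ C\min(1,R),
$$
*where the infimum is over all estimators.*

The upper bound is proved in Appendix A and the lower bound in Appendix C.

For fixed $\sigma$ and $\Delta=0$, the quantity $R$ has order $1/T+I^2/T^3$. The parametric rate therefore holds exactly when $I=O(T)$, although there may be more nuisance parameters than cases. As $T\to\infty$, uniform consistency is possible exactly when $I=o(T^{3/2})$.

The last term quantifies the sensitivity to census error that TCZ proposed to study. Errors of root mean square size $\Delta$ in the log census counts cost order $\min(1,\Delta/\sigma)$ in root mean squared error. The lower bound for this term uses only the $\xi_{ij}$, so no method avoids that cost.

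### 2.3 Modeling missingness with other link functions

Call $F$ a *link* if it is real analytic on $\mathbb R$, with $F'>0$, $F(-\infty)=0$ and $F(\infty)=1$. Replace the recording probability in (1) by
$$
p_{ij}=F(\log\omega_j-\log c_i).
$$
As reporting quality varies, the recording probabilities of two groups trace a curve
$$
\Gamma_\eta=\{(F(t+\eta),F(t)):t\in\mathbb R\}.
$$
Let $d(F)$ be the least $d$ such that each $\Gamma_\eta$ lies in the zero set of a nonzero polynomial of degree at most $d$. Set $d(F)=\infty$ if there is no such $d$.

**Theorem 2.3.** *Let $F$ be a link.*

1. *We have $d(F)\ge2$, with equality if and only if $\operatorname{logit}F$ is affine. The probit and complementary log-log links have $d(F)=\infty$.*

*Now assume (C.a), fix $j<J$, and let $n$ be an integer with $2\le n\le d(F)$. The constants below depend only on $J$, $K$, $F$ and $n$.*

2. *If $I\ge I_0$, $0<\sigma\le\sigma_0$ and $\nu\le1$, the minimax mean squared error for $\lambda_j$ over $\Theta(\nu,\sigma,0)$ is at least*
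$$
C^{-1}\min\{1,\ I^n/(T^{n+1}\sigma^4)\}.
$$
3. *Suppose instead that the totals are fixed with $N_i\le n$, so that the counts are multinomial. There are two specifications that give the same distribution of the data, although their values of $\lambda_j$ differ by at least $C^{-1}$. In each, the $c_i\in[1/2,2]$ are independent with variances at least $C^{-1}$.*

The proof is in Appendices B and C. Part 3 with $n=2$ shows that pairs of cases cannot replace the triples in (5). Taking $n=3$ shows that, for every non-logistic link, three cases per stratum can fail to identify the relative risk, and uniform consistency requires $I=o(T^{4/3})$. For the probit link, uniform consistency is impossible if $I\ge T^{1+\epsilon}$ for any fixed $\epsilon>0$.

### 2.4 Inference

The estimating equation holds conditionally on the caseload, so it does not require Poisson totals or independent strata. Moreover, every entry of $\hat{\mathbf A}_i$ and $\hat{\mathbf b}_i$ is linear in $\mathbf e_i\mathbf e_i^T$, so an unbiased estimate of that matrix can replace the census.

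Order the strata, for example by time and then by place. Let $\mathcal F_{i-1}$ be an increasing sequence of $\sigma$-fields describing everything up to and including the caseload of stratum $i$. Fix $\boldsymbol\lambda$ and $\boldsymbol\omega$, and assume:

- **(D.a)** The variables $\mathbf e_i$, $c_i$, $N_i$ and $w_i\ge0$ are $\mathcal F_{i-1}$-measurable. Given $\mathcal F_{i-1}$, each of the $N_i$ cases independently belongs to group $l$ with probability $\pi_{il}$, and is then recorded with probability $p_{il}$ from (1). These outcomes are $\mathcal F_i$-measurable.
- **(D.b)** In (5), $\mathbf e_i\mathbf e_i^T$ is replaced by a uniformly bounded, symmetric, $\mathcal F_i$-measurable matrix $\mathbf S_i$. Given $\mathcal F_{i-1}$, it has mean $\mathbf e_i\mathbf e_i^T$ and is independent of the outcomes in (D.a).
- **(D.c)** With $W_i=w_iN_i(N_i-1)(N_i-2)$, we have $\sup_i\mathbb E(W_i^4+N_i)<\infty$.
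- **(D.d)** The matrix $I^{-1}\sum_iW_iq_{iJ}\mathbf v_i(\mathbf q_i)\mathbf v_i(\mathbf q_i)^T$ converges in probability to a constant positive definite matrix $\mathbf A$.

By (3), condition (D.d) is a limiting version of the spanning condition in Theorem 2.1. It permits zero census shares.

**Theorem 2.4.** *Under (D.a)–(D.d), $\hat{\boldsymbol\theta}-\boldsymbol\theta=O_P(I^{-1/2})$. Let $\mathbf g_i(\boldsymbol\theta)=w_i(\hat{\mathbf b}_i-\hat{\mathbf A}_i\boldsymbol\theta)$. If also $I^{-1}\sum_i\operatorname{Var}(\mathbf g_i(\boldsymbol\theta)\mid\mathcal F_{i-1})$ converges in probability to a constant matrix $\boldsymbol\Omega$, then*
$$
\sqrt I(\hat{\boldsymbol\theta}-\boldsymbol\theta)\ \xrightarrow{d}\ \mathrm N(\mathbf 0,\mathbf A^{-1}\boldsymbol\Omega\mathbf A^{-1}).
$$
*The averages of $w_i\hat{\mathbf A}_i$ and $\mathbf g_i(\hat{\boldsymbol\theta})\mathbf g_i(\hat{\boldsymbol\theta})^T$ are then consistent for $\mathbf A$ and $\boldsymbol\Omega$. If the shares are known and (D.a)–(D.d) hold for every $j<J$, then $\sum_iN_i\hat\pi_{ij}-\sum_iY_{ij}=O_P(\sqrt I)$.*

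The proof is in Appendix D. The theorem allows $N_i=3$ in every stratum, and it holds under MAR as well as NMAR.

Condition (D.a) covers epidemics in which (1) holds conditionally, with $a_i$ a random function of earlier cases. Reporting may respond to the current caseload. Condition (D.b) holds for $\mathbf S_i=(\mathbf U_1\mathbf U_2^T+\mathbf U_2\mathbf U_1^T)/2$, where $\mathbf U_1$ and $\mathbf U_2$ indicate the groups of two residents sampled with replacement, independently of the cases.

## 3 Discussion

Uneven reporting makes it hard to tell whether missingness depends on race/ethnicity or on place. Under the additive logistic model, the same unevenness supplies the information needed to separate them. That information can be recovered from strata too small for their reporting quality to be estimated.

### 3.1 Limitations

The stratum effects are free, but group effects must be approximately common across the strata analyzed together. Transmission concentrated within groups, or a laboratory that fails to record one particular group, violates this requirement. The term $\Delta^2/\sigma^2$ shows that such interactions matter most when reporting varies little. When $s=0$, as in the simplest model of TCZ, our guarantees do not apply.

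The minimax result concerns orders of magnitude, and we have not optimized or evaluated its constants. Condition (C.a) excludes completely segregated strata, although the upper bounds for $\lambda_j$ and $\omega_j$ apply to any subcollection of strata that meets the conditions. The normal approximation is not uniform as $\mathbf A$ approaches singularity. We report no simulations or data analysis.

### 3.2 Conclusion

Under the conditions of Theorem 2.2, estimating disparities from NMAR surveillance data requires no regression or random-effects model for how incidence and reporting vary across strata. A linear system built from triples of cases attains the best possible rate at every level of stratification.

#### 3.2.1 Extensions and future work

We have not determined the efficient asymptotic variance, or whether the lower bounds for non-logistic links are attained. It would also be useful to treat race and ethnicity as two variables with separate missingness indicators.

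## Appendix A. Proof of the upper bound in Theorem 2.2

Throughout the appendices, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the quantities named in the relevant theorem.

For a polynomial $g$, let $\hat g$ be obtained by replacing each monomial by the corresponding product of falling factorials of the counts. For independent Poisson counts with mean vector $\boldsymbol\mu$,
$$
\mathbb E\hat g=g(\boldsymbol\mu),\qquad \operatorname{Var}\hat g=\sum_{\alpha\ne0}\frac{\boldsymbol\mu^\alpha}{\alpha!}\{\partial^\alpha g(\boldsymbol\mu)\}^2 .
$$
These standard formulas follow by comparing coefficients in $\mathbb E(1+y)^X(1+z)^X=e^{\mu(y+z+yz)}$. For a cubic form with largest absolute coefficient $\|g\|$, and $\boldsymbol\mu=\nu_i\mathbf q^*_i$, they give
$$
\mathbb E\hat g=\nu_i^3g(\mathbf q_i^*),\qquad \operatorname{Var}\hat g\lesssim\nu^5|\nabla g(\mathbf q_i^*)|^2+(\nu^4+\nu^3)\|g\|^2.\tag{6}
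$$

For $\lambda_j$ and $\omega_j$, clipping settles the case $R>1$. Assume in Steps 1 to 3 that $R\le1$, so that $\Delta\le\sigma$.

**Step 1: a change of basis.** By (C.b) and (P.a), the eigenvalues of $I^{-1}\sum_i\boldsymbol\pi_i\boldsymbol\pi_i^T$ are of order one. The minimizer $\boldsymbol\kappa$ in (P.b) is therefore bounded. Put $r_i=c_i-\boldsymbol\kappa^T\boldsymbol\pi_i$, so that $\sum_ir_i\boldsymbol\pi_i=\mathbf 0$ and $\sum_ir_i^2=Is^2$. Define
$$
\mathbf B=\begin{pmatrix}1/s&-\boldsymbol\kappa^T/s\\ \mathbf 0&\mathrm{Id}\end{pmatrix}\mathbf L^{-1},\qquad \boldsymbol\ell_i(\mathbf x)=\mathbf B\mathbf v_i(\mathbf x).
$$
Then $\|\mathbf B\|\lesssim1/\sigma$, and (3) gives $\boldsymbol\ell_i(\mathbf q_i)=e_{ij}p_{ij}(r_i/s,\boldsymbol\pi_i^T)^T$. The factors $e_{ij}$, $p_{ij}$, $q_{iJ}$ and $\nu_i/\nu$ are all of order one. Hence $I^{-1}\sum_i|\boldsymbol\ell_i(\mathbf q_i)|^2\lesssim1$, and
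$$
\bar{\mathbf G}=\frac1{I\nu^3}\sum_i\nu_i^3q_{iJ}\,\boldsymbol\ell_i(\mathbf q_i)\boldsymbol\ell_i(\mathbf q_i)^T
$$
has smallest eigenvalue $\gamma\gtrsim1$.

**Step 2: bias and variance.** Let $\delta_i=|\mathbf q_i^*-\mathbf q_i|$. The softmax and inverse logit maps are Lipschitz, so $I^{-1}\sum_i\delta_i^2\lesssim\Delta^2$. Put $m_i=|\boldsymbol\ell_i(\mathbf q_i)|+\delta_i/\sigma$. Then $I^{-1}\sum_im_i^2\lesssim1$.

On the segment from $\mathbf q_i$ to $\mathbf q^*_i$,
$$
|\boldsymbol\ell_i|\lesssim\min(m_i,1/\sigma),\qquad |Q_i|\lesssim\delta_i\le\sigma m_i,
$$
where the second bound uses $Q_i(\mathbf q_i)=0$. Let $g_i$ be a fixed entry of either $x_J\boldsymbol\ell_i\boldsymbol\ell_i^T$ or $\sigma^{-1}Q_i\boldsymbol\ell_i$. It is a cubic form with $\|g_i\|\lesssim\sigma^{-2}$, and the product rule gives $|\nabla g_i|\lesssim m_i/\sigma$ on the segment. By (6), independence and the Cauchy–Schwarz inequality,
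$$
\mathbb E\Big[\frac1{I\nu^3}\sum_i\{\hat g_i-\nu_i^3g_i(\mathbf q_i)\}\Big]^2
\lesssim\Big(\frac1I\sum_i\frac{m_i\delta_i}\sigma\Big)^2+\frac1{I\nu\sigma^2}+\frac1{I\nu^2\sigma^4}+\frac1{I\nu^3\sigma^4}\lesssim R.\tag{7}
$$

**Step 3: inversion.** Define
$$
\mathbf G=\frac1{I\nu^3}\sum_i\mathbf B\hat{\mathbf A}_i\mathbf B^T,\qquad \mathbf h=\frac1{I\nu^3\sigma}\sum_i\mathbf B(\hat{\mathbf b}_i-\hat{\mathbf A}_i\boldsymbol\theta).
$$
The map $g\mapsto\hat g$ is linear, so (7) gives $\mathbb E\|\mathbf G-\bar{\mathbf G}\|^2+\mathbb E|\mathbf h|^2\lesssim R$.

On the event $\|\mathbf G-\bar{\mathbf G}\|\le\gamma/2$, the matrix in (5) is invertible and
$$
|\hat{\boldsymbol\theta}-\boldsymbol\theta|=|\sigma\mathbf B^T\mathbf G^{-1}\mathbf h|\lesssim|\mathbf h|.
$$
The complementary event has probability $\lesssim R$. Clipping bounds the error on that event and never increases it elsewhere. With (2), this proves the bound for $\lambda_j$ and $\omega_j$.

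**Step 4: incidence.** Write
$$
T(\hat\tau_j-\tau_j)=\sum_iN_i(\hat\pi_{ij}-\pi_{ij})+\sum_i(N_i-\nu_i)\pi_{ij}+\sum_i\nu_i(\pi_{ij}-\pi_{ij}^*).
$$
We have $\max_i|\hat\pi_{ij}-\pi_{ij}|\lesssim|\hat{\boldsymbol\lambda}-\boldsymbol\lambda|\lesssim1$. The total $\sum_iN_i$ has mean and variance of order $T$. After division by $T$, the three terms therefore have second moments bounded by constant multiples of
$$
\mathbb E|\hat{\boldsymbol\lambda}-\boldsymbol\lambda|^2+1/T,\qquad 1/T,\qquad \min(1,\Delta^2).
$$
Each is $\lesssim\min(1,R)$. ∎

## Appendix B. Lemmas and proofs for link functions

### B.1 Proof of Theorem 2.3, part 1

For $\eta>0$, the closure of $\Gamma_\eta$ contains $(0,0)$, $(1,1)$ and points off the diagonal. It lies on no line, so $d(F)\ge2$. If $\operatorname{logit}F$ has constant slope $a$, then $x(1-y)=e^{a\eta}y(1-x)$ on $\Gamma_\eta$, so $d(F)=2$.

Conversely, suppose that $d(F)=2$. For $\eta>0$, the curve $\Gamma_\eta$ is the graph of $\phi_\eta(y)=F(F^{-1}(y)+\eta)$. It is analytic and lies on no line, so the conic containing it is nondegenerate. Such a conic is smooth with nonzero curvature. Since $\phi_\eta(y)>y$ and the endpoints are fixed, $\phi_\eta$ is strictly concave. Thus $\phi_\eta'(0)\in(1,\infty]$ and $\phi_\eta'(1)\in[0,1)$.

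As $y\to0$, $\phi_\eta(y)$ has order $y$ if the slope at zero is finite, and order $y^{1/2}$ otherwise. In the second case $\phi_{2\eta}=\phi_\eta\circ\phi_\eta$ would have order $y^{1/4}$, which is impossible. Similarly, a zero slope at one would make $1-\phi_{2\eta}(y)$ of order $(1-y)^4$. Both slopes are therefore finite and positive. Their logarithms are additive in $\eta$ and have constant sign, so
$$
\phi_\eta'(0)=e^{a\eta},\qquad\phi_\eta'(1)=e^{-b\eta}
$$
for some $a,b>0$.

A nondegenerate conic with these tangents at $(0,0)$ and $(1,1)$ has an equation
$$
(x-e^{a\eta}y)\{1-x-e^{-b\eta}(1-y)\}=C_\eta(x-y)^2.\tag{8}
$$
Since $\phi_1(y)=e^ay\{1+O(y)\}$, the sequence $F(-k)$ decreases geometrically, and $e^{ak}F(-k)$ converges to some $A\in(0,\infty)$. The formula for the slopes at zero then gives $e^{ak}F(t-k)\to Ae^{at}$ for every real $t$.

Put $\eta=k$, $x=F(t)$ and $y=F(t-k)$ in (8), and let $k\to\infty$. All the other factors converge, so $C_k$ has a finite limit $C_\infty$, and $(x-Ae^{at})(1-x)=C_\infty x^2$. With $\kappa=1+C_\infty$, this is
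$$
Ae^{at}=\frac{x(1-\kappa x)}{1-x}.
$$
The link $1-F(-t)$ also has $d=2$. The same argument gives constants $\tilde A,\tilde a>0$ and $\tilde\kappa$ such that
$$
\tilde Ae^{-\tilde at}=\frac{(1-x)\{1-\tilde\kappa(1-x)\}}{x}.
$$
Letting $t\to-\infty$ shows first that $\tilde\kappa\ne1$ and then that $\tilde a=a$. Multiplying the two equations shows that $(1-\kappa x)\{1-\tilde\kappa(1-x)\}$ is a nonzero constant on $(0,1)$. Hence $\kappa=0$ and $\operatorname{logit}F(t)=\log A+at$.

For the probit link, as $t\to-\infty$,
$$
\log\{\Phi(t+1)^k\Phi(t)^l\}=-(k+l)t^2/2-kt+O(\log|t|).
$$
Distinct monomials have different orders of decay, so they are linearly independent on $\Gamma_1$. For the complementary log-log link, $1-x=(1-y)^{\exp\eta}$ on $\Gamma_\eta$. When $\exp\eta$ is irrational, distinct monomials in $1-x$ and $1-y$ are distinct powers of $1-y$, and are again independent. ∎

### B.2 Moment matching lemma

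**Lemma B.1.** *Let $2\le n\le d(F)$. There are $\eta\in(0,1/2)$, constants $m_0,\delta_0>0$ and a nondegenerate interval $\mathcal T\subset[-1/2,1/2]$ with the following property. For $0<\delta\le\delta_0$ and $0<u<1$, put*
$$
\tilde u=\frac{ue^\delta}{ue^\delta+1-u},\qquad\tilde\eta=\eta-m_0\delta,
$$
$$
\mathbf q(t)=\big(uF(t+\eta),(1-u)F(t)\big),\qquad\tilde{\mathbf q}(t)=\big(\tilde uF(t+\tilde\eta),(1-\tilde u)F(t)\big).
$$

*(a) There are $t_0,\tilde t_0\in[-\log2,\log2]$ with $\mathbf q(t_0)=\tilde{\mathbf q}(\tilde t_0)$.*

*(b) There are probability densities $g,\tilde g\asymp1$ on $\mathcal T$, with $|g-\tilde g|\lesssim\delta$, such that $\int P(\mathbf q)g=\int P(\tilde{\mathbf q})\tilde g$ for every polynomial $P$ of degree at most $n$.*

*All constants depend only on $F$ and $n$.*

*Proof.* **Step 1: polynomials vanishing on the curve.** Let $\mathbf V(x,y)$ be the vector of monomials of degree at most $n$. Let $\mathbf G_\eta$ be the integral of $\mathbf V\mathbf V^T$, evaluated at $(F(t+\eta),F(t))$, over a nondegenerate compact interval. By analyticity, its kernel consists of the coefficient vectors of the polynomials that vanish on all of $\Gamma_\eta$. In particular, the kernel does not depend on the interval.

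The minors of $\mathbf G_\eta$ are analytic in $\eta$. Because $n\le d(F)$, the principal minor for degrees at most $n-1$ is not identically zero. Hence there is an interval $(0,\eta_0)$ on which $\mathbf G_\eta$ has constant rank and no nonzero polynomial of degree less than $n$ vanishes on $\Gamma_\eta$.

For such $\eta$, a nonzero polynomial in the kernel has degree $n$. It is irreducible over $\mathbb R$, since otherwise one factor would vanish on the analytic curve. Bézout's theorem says that coprime polynomials of degrees $k$ and $l$ have at most $kl$ common zeros. The kernel therefore has dimension zero or one.

If the dimension is one, let $P_\eta$ span the kernel, with unit coefficient norm and chosen continuously in $\eta$. It does not depend on $y$ alone, so $\partial_xP_\eta$ is nonzero and coprime to $P_\eta$. Thus $\partial_xP_\eta$ has at most $n(n-1)$ zeros on $\Gamma_\eta$.

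**Step 2: choice of constants.** The positive function $m=F/F'$ is constant on no interval, since otherwise $F$ would be an unbounded exponential. Take $n^2$ disjoint nondegenerate closed subintervals of $[-1/2,1/2]$. In each, choose points $t_\pm$ and a level $m_0$ with $m(t_-)<m_0<m(t_+)$.

Fix $\eta\in(0,\min(\eta_0,1/2))$ so small that all these inequalities also hold at $t_\pm+\eta$. If the kernel is nontrivial, at least one of the intervals contains no zero of $\partial_xP_\eta(F(t+\eta),F(t))$. Let $\mathcal T$ be such an interval, or any of the intervals if the kernel is trivial. From now on we use its $t_\pm$ and $m_0$, and integrate over it.

**Step 3: the curves cross.** Divide the coordinates of both curves by $\tilde u$ and $1-\tilde u$. They become
$$
\boldsymbol\gamma(t)=\big(\rho_1F(t+\eta),\rho_2F(t)\big),\qquad\tilde{\boldsymbol\gamma}(t)=\big(F(t+\tilde\eta),F(t)\big),
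$$
where $\rho_1=u+(1-u)e^{-\delta}$ and $\rho_2=1-u+ue^\delta$. For small $\delta$, define $w(t)$ and $\chi(t)$ on $\mathcal T$ by
$$
\boldsymbol\gamma(t)=\big(F(w(t)+\tilde\eta+\chi(t)),\,F(w(t))\big).
$$
Taylor expansion gives $w(t)=t+O(\delta)$ and
$$
\chi(t)=\delta\{m_0-um(t)-(1-u)m(t+\eta)\}+O(\delta^2),\tag{9}
$$
uniformly in $t$ and $u$. For small $\delta_0$, therefore, $\chi(t_-)>0>\chi(t_+)$. A zero $t_0$ of $\chi$, with $\tilde t_0=w(t_0)$, proves (a).

**Step 4: the first density.** If the kernel is trivial, let $g$ be uniform. Otherwise put $\varphi(t)=P_{\tilde\eta}(\boldsymbol\gamma(t))/\delta$. Since $P_{\tilde\eta}$ vanishes on $\Gamma_{\tilde\eta}$, the mean value theorem gives
$$
\varphi(t)=\big\{\partial_xP_\eta(F(t+\eta),F(t))\,F'(t+\eta)+o(1)\big\}\,\chi(t)/\delta
$$
uniformly as $\delta\to0$. The factor in braces has constant sign and is bounded away from zero. By (9), $\varphi$ is bounded, and its positive and negative parts satisfy $\int(\varphi^\pm)^2\gtrsim1$.

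If $\int\varphi\ge0$, take $g\propto1+A\varphi^-$ with $A=\int\varphi\big/\int(\varphi^-)^2$. If $\int\varphi<0$, apply the same construction to $-\varphi$. In both cases $g\asymp1$ and $\int\varphi g=0$.

**Step 5: the second density.** The vector $\mathbf y=\int\{\mathbf V(\boldsymbol\gamma)-\mathbf V(\tilde{\boldsymbol\gamma})\}g$ has norm $\lesssim\delta$. By Step 4, it is orthogonal to the kernel of $\mathbf G_{\tilde\eta}$. The pseudoinverse $\mathbf G_{\tilde\eta}^+$ is bounded for $\tilde\eta$ near $\eta$, because the rank is constant. Set
$$
\tilde g=g+\mathbf V(\tilde{\boldsymbol\gamma})^T\mathbf G_{\tilde\eta}^+\mathbf y .
$$
Then $|\tilde g-g|\lesssim\delta$, so $\tilde g\asymp1$ for small $\delta_0$. Also $\int\mathbf V(\tilde{\boldsymbol\gamma})\tilde g=\int\mathbf V(\boldsymbol\gamma)g$. The constant monomial shows that $\tilde g$ integrates to one. Undoing the common rescaling proves (b). ∎

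## Appendix C. Proofs of the lower bounds

### C.1 Two reductions

Take $\nu_i=\nu$, and $\lambda_l=\omega_l=1$ for $l\ne j$. All interaction terms are zero, except in Section C.4. Given the number of labeled cases outside group $j$, their division among groups has a distribution free of the remaining parameters. We may therefore merge those groups.

Each stratum then gives three Poisson counts: labeled cases in group $j$, other labeled cases, and unlabeled cases. Write $\nu(q_1,q_2,q_0)$ for their means, and put $u=e_{ij}\in[1/K,1-1/K]$. We keep $\lambda_j$, $\omega_j$ and $c_i$ in $[1/2,2]$. This is allowed because (C.a) implies $K\ge2$, and it keeps all three $q_k$ bounded away from zero.

Write $H^2(P,\tilde P)=\sum(\sqrt P-\sqrt{\tilde P})^2$.

**Lemma C.1.** *Let $I\ge2J$. Consider two priors satisfying (P.a) and (P.c), each with fixed $\boldsymbol\lambda$ and $\boldsymbol\omega$ and independent strata. Suppose that:*

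1. *Under each prior, each $c_i$ lies in an interval of length $D$ and has variance at least $\varsigma^2$, where $\varsigma^2\ge4\sigma^2$ and $I\varsigma^2\ge1000D^2$.*
2. *In each stratum, the two marginal distributions of the counts satisfy $H^2\le1/(4I)$.*
3. *The sets of values of $\psi$ under the two priors are at distance at least $b$.*

*Then the minimax mean squared error for $\psi$ is at least $b^2/20$.*

*Proof.* Let $\mathbf P$ be the projection onto the column space of the matrix with rows $\boldsymbol\pi_i^T$. Put $f=|(\mathrm{Id}-\mathbf P)\mathbf c|=\sqrt I\,s$. Then
$$
\mathbb Ef^2\ge\sum_i(1-P_{ii})\operatorname{Var}c_i\ge(I-J)\varsigma^2\ge I\varsigma^2/2.
$$
A convex 1-Lipschitz function of independent variables, each confined to an interval of length $D$, has variance at most $D^2$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.17). Hence $\mathbb Ef\ge0.7\sqrt I\varsigma$, and Chebyshev's inequality gives $\mathbb P(s<\varsigma/2)\le1/40$. Each prior thus gives $\Theta$ probability at least $39/40$.

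By subadditivity of $H^2$, the two distributions of the full data are within $1/2$ in total variation. Given an estimator with maximum risk $r$, choose the prior whose set of values of $\psi$ is nearer to the estimate. Each error probability of this test is at most $1/40+4r/b^2$, and their sum is at least $1/2$. This gives $r\ge b^2/20$. ∎

**Lemma C.2.** *Let $S_{\mathbf q}$ be the product Poisson distribution with mean $\nu\mathbf q$. Fix a positive vector $\bar{\mathbf q}$, and let $\mathbf q$ and $\tilde{\mathbf q}$ be random probability vectors. For $\epsilon\le1/2$, put*
$$
P=(1-\epsilon)S_{\bar{\mathbf q}}+\epsilon\,\mathbb ES_{\mathbf q},\qquad\tilde P=(1-\epsilon)S_{\bar{\mathbf q}}+\epsilon\,\mathbb ES_{\tilde{\mathbf q}}.
$$
*Let $a_k=\sqrt{\nu/\bar q_k}\,(q_k-\bar q_k)$, and define $\tilde{\mathbf a}$ likewise. Then*
$$
H^2(P,\tilde P)\le\epsilon^2\sum_{m\ge1}\frac{|\mathbb E\mathbf a^{\otimes m}-\mathbb E\tilde{\mathbf a}^{\otimes m}|^2}{m!}.
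$$

*Proof.* Since $P+\tilde P\ge S_{\bar{\mathbf q}}$, we have $H^2\le\sum(P-\tilde P)^2/S_{\bar{\mathbf q}}$. For any two fixed mean vectors, direct summation gives $\sum S_{\mathbf q}S_{\tilde{\mathbf q}}/S_{\bar{\mathbf q}}=\exp(\mathbf a^T\tilde{\mathbf a})$. Expand the square and then each exponential. ∎

Let $R_0$ be the sum of the first three terms of $R$. For Theorem 2.3, let instead $R_0=1/(I\nu^{n+1}\sigma^4)$. We first prove a lower bound of order $\min(1,R_0)$.

Increasing $\sigma$ shrinks the parameter set. If $R_0>1$, we may increase $\sigma$ until $R_0=1$ or $\sigma=\sigma_0$, without changing $\min(1,R_0)$. We may therefore assume
$$
R_0\le1\quad\text{or}\quad\sigma=\sigma_0.\tag{10}
$$
Below, $M\ge1$ is a sufficiently large constant. We choose $\sigma_0$ so that $M\sigma_0^2\le1/2$, and then choose $I_0$ sufficiently large.

### C.2 Strata with $\nu\le1$

Use Lemma B.1, with $n=2$ in the case of Theorem 2.2. Put $\epsilon=M\sigma^2$. The two priors are as follows, with $t_0,\tilde t_0,g,\tilde g$ chosen for each stratum's value of $u$.

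- Under the first, $(\lambda_j,\omega_j)=(1,e^\eta)$. The variable $-\log c_i$ equals $t_0$ with probability $1-\epsilon$, and is otherwise drawn from $g$.
- Under the second, $(\lambda_j,\omega_j)=(e^\delta,e^{\tilde\eta})$, and we use $\tilde t_0$ and $\tilde g$ in the same way.

Each of $\lambda_j$, $\omega_j$ and $\tau_j$ differs between the priors by $\gtrsim\delta$.

Under both priors, $\operatorname{Var}c_i\gtrsim\epsilon$, which exceeds $4\sigma^2$ for large $M$. By (10), $\epsilon\ge\min(I^{-1/2},\sigma_0^2)$. Condition 1 of Lemma C.1 therefore holds with $D=2$ for large $I_0$.

Apply Lemma C.2 with $\bar{\mathbf q}$ the common point in Lemma B.1(a). The vector $\mathbf a$ is affine in $(q_1,q_2)$, so the terms with $m\le n$ vanish. Pointwise on $\mathcal T$,
$$
|\mathbf a|,|\tilde{\mathbf a}|\lesssim\sqrt\nu,\qquad|\mathbf a-\tilde{\mathbf a}|\lesssim\delta\sqrt\nu,\qquad|g-\tilde g|\lesssim\delta.
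$$
The remaining tensor differences are thus at most $\delta(C\sqrt\nu)^m$. Hence
$$
H^2\lesssim\sigma^4\delta^2\nu^{n+1}\asymp\frac{\delta^2}{IR_0}.
$$
For Theorem 2.2, the last step uses the fact that the third term dominates $R_0$ when $\nu\le1$. Take $\delta^2$ to be a small constant times $\min(1,R_0)$, and apply Lemma C.1. This gives the required bound, and proves part 2 of Theorem 2.3.

For part 3, take $\delta=\delta_0$ and draw $-\log c_i$ from $g$ or $\tilde g$. Multinomial probabilities with $N_i\le n$ are polynomials of degree at most $n$ in $(q_1,q_2)$. By Lemma B.1(b), the two distributions of the data coincide. This completes the proof of Theorem 2.3. ∎

### C.3 Strata with $\nu\ge1$

The link is now logistic. Let $0<\delta,h\le1$ and $\epsilon\le1/2$. Under the first prior, take $(\lambda_j,\omega_j)=(1,1+\delta)$. Let $c_i=1+h$ with probability $\epsilon$, and $c_i=1$ otherwise. When $c_i=c$, we have $q_1/q_2=\rho(c)\,u/(1-u)$, where
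$$
\rho(c)=\frac{(1+\delta)(1+c)}{1+\delta+c},\qquad \rho(1)\ge1+\delta/3,\qquad 0\le\rho'(c)\le\delta.
$$

Under the second prior, take $(\lambda_j,\omega_j)=(\rho(1),1)$. Draw $c$ as before, and use the missingness odds $\tilde c$ defined by
$$
\frac1{1+\tilde c}=u\,\frac{1+\delta}{1+\delta+c}+(1-u)\,\frac1{1+c}.
$$
Then $\tilde c\in[c/(1+\delta),c]\subset[1/2,2]$ and $d\tilde c/dc\asymp1$.

The two mean vectors have the same $q_0$, and $\tilde q_1/\tilde q_2=\rho(1)\,u/(1-u)$. Thus $\tilde{\mathbf q}=\mathbf q$ at $c=1$, and $|\tilde{\mathbf q}-\mathbf q|\lesssim\delta h$ at $c=1+h$. Each estimand differs between the priors by $\gtrsim\delta$.

Under either prior, the odds lie in an interval of length $\lesssim h$ and have variance $\gtrsim\epsilon h^2$. We choose $\epsilon h^2=M\sigma^2$, so condition 1 of Lemma C.1 holds once $I\epsilon$ is large. There are two cases.

*If $M\nu\sigma^2\le1/2$,* take $h=\nu^{-1/2}$ and $\epsilon=M\nu\sigma^2$. By (10), $\epsilon\ge\min(I^{-1/2},\sigma_0^2)$. In Lemma C.2 we have $|\mathbf a|,|\tilde{\mathbf a}|\lesssim1$ and $|\mathbf a-\tilde{\mathbf a}|\lesssim\delta$. Hence $H^2\lesssim\nu^2\sigma^4\delta^2$.

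*If $M\nu\sigma^2>1/2$,* take $\epsilon=1/2$ and $h=\sqrt{2M}\sigma$. Convexity of $H^2$ and the formula for the Hellinger distance between Poisson distributions give
$$
H^2\le\nu\sum_k(\sqrt{q_k}-\sqrt{\tilde q_k})^2\lesssim\nu\sigma^2\delta^2,
$$
where the means are evaluated at $c=1+h$.

In the first case $R_0\asymp1/(I\nu^2\sigma^4)$, and in the second $R_0\asymp1/(I\nu\sigma^2)$. In both, $H^2\lesssim\delta^2/(IR_0)$. Choosing $\delta$ as in Section C.2 gives the bound of order $\min(1,R_0)$.

### C.4 Model error

Let $\Delta>0$ and let $\nu$ be arbitrary. Use the priors of Section C.3 with $\epsilon=1/2$, $h=\sqrt{2M}\sigma$ and $\delta=\min(1,\Delta/h)$. In the second prior, add the term
$$
\xi_{ij}=\log\{\rho(c)/\rho(1)\}\in[0,\delta h]
$$
for group $j$ only. Condition (P.c) holds, and the two mean vectors now agree at both values of $c$. Hence $H^2=0$.

The added term can only increase $\tau_j$, so all three estimands remain separated by $\gtrsim\delta$. Lemma C.1 gives a lower bound of order $\min(1,\Delta^2/\sigma^2)$. The larger of this bound and the bound of order $\min(1,R_0)$ has order $\min(1,R)$. This completes the proof of Theorem 2.2. ∎

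## Appendix D. Proof of Theorem 2.4

For a cubic form $g$ and multinomial counts with total $N$ and probabilities $\mathbf q$,
$$
\mathbb E\hat g=N(N-1)(N-2)\,g(\mathbf q),\qquad|\hat g|\le\|g\|\,N(N-1)(N-2).
$$
By (D.a), (D.b) and (3), both
$$
w_i\hat{\mathbf A}_i-W_iq_{iJ}\mathbf v_i(\mathbf q_i)\mathbf v_i(\mathbf q_i)^T\qquad\text{and}\qquad\mathbf g_i=\mathbf g_i(\boldsymbol\theta)
$$
are martingale differences. Their norms are at most a constant times $W_i$, so their fourth moments are bounded. It follows that $I^{-1}\sum_iw_i\hat{\mathbf A}_i\to\mathbf A$ in probability and that $I^{-1/2}\sum_i\mathbf g_i=O_P(1)$. The rate follows from
$$
\sqrt I(\hat{\boldsymbol\theta}-\boldsymbol\theta)=\Big(I^{-1}\sum_iw_i\hat{\mathbf A}_i\Big)^{-1}I^{-1/2}\sum_i\mathbf g_i .
$$

The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives a normal limit when the conditional variances converge to a constant and the conditional Lindeberg condition holds. The first requirement is assumed, and the fourth moment bound implies the second. Applying the theorem to each linear combination of the entries of $\mathbf g_i$ proves asymptotic normality.

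The terms $\mathbf g_i\mathbf g_i^T-\operatorname{Var}(\mathbf g_i\mid\mathcal F_{i-1})$ are martingale differences with bounded second moments. Hence $I^{-1}\sum_i\mathbf g_i\mathbf g_i^T\to\boldsymbol\Omega$. Replacing $\boldsymbol\theta$ by $\hat{\boldsymbol\theta}$ changes this average by $O_P(|\hat{\boldsymbol\theta}-\boldsymbol\theta|\,I^{-1}\sum_iW_i^2)=o_P(1)$.

Finally, $Y_{ij}-N_i\pi_{ij}$ is a martingale difference with variance at most $\mathbb EN_i$, so its sum is $O_P(\sqrt I)$. Also $\sum_iN_i=O_P(I)$ and $\max_i|\hat\pi_{ij}-\pi_{ij}|=O_P(I^{-1/2})$. Together these prove the last assertion. ∎
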